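\documentclass[acmsmall,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator\polylog{polylog}
\newcommand\M{\mathsf M}

\title{Linear-time real root-finding and faster complex root-finding for well-conditioned polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ be a polynomial of degree at most $d$ with normalized bit-stream coefficients, and let $\kappa$ be its hyperbolic or elliptic condition number on the region searched. For an accuracy of $b$ bits, put $L=b+\log(d\kappa)$. We find the roots of $p$ in $[0,1]$ with $O(dL\log(2L/\log d))$ bit operations, provided $L\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In the well-conditioned case $L=O(\log d)$ this is $O(d\log d)$, against $O(d\log^2d\,\polylog\log d)$ for the method of Moroz. This cost is optimal: once $\kappa$ exceeds a fixed power of $d$, merely counting these roots requires reading $\Omega(d\log\kappa)$ bits in the worst case.

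For every $L$, we find the roots in the unit disk with $O(L\,\M(d)+dL\polylog L)$ bit operations, where $\M$ is the cost of integer multiplication. Conversely, multiplication reduces to the hyperbolic case if $b$ exceeds a fixed multiple of $\log d$ and the roots are listed by argument. The algorithms are deterministic and need no bound on $\kappa$.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

The general solvers for a polynomial equation of degree $d$, whether based on numerical factorization \cite{Pan} or on subdivision \cite{SM,BSSY}, have complexity bounds at least quadratic in $d$. Most inputs are easier than the worst case. In particular, the usual random polynomials have a condition number $\kappa$ bounded by a power of $d$ with high probability \cite{CKMW,ETT}. For Descartes' method, this leads to an expected cost that is still quadratic in $d$ \cite{ETT}.

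Moroz \cite{M1} replaced the input by many local polynomials of degree $O(\log(d\kappa))$. Given a bound on $\kappa$, his algorithms find the real or the complex roots in
\begin{equation}\label{eq:old}
O\bigl(d\log^2(d\kappa)\polylog\log(d\kappa)\bigr)
\end{equation}
bit operations, for two condition numbers recalled below. He then obtained $\widetilde O(d\log(d\kappa))$ for the isolation of all complex roots, with no bound on $\kappa$ in the input \cite{M2}. Imbach and Moroz \cite{IM} extended this to floating-point coefficients and componentwise condition numbers.

In these two later results, $\widetilde O$ hides unspecified logarithmic factors, and the real roots are selected among the complex ones. For $\kappa=d^{O(1)}$ we know of no stated bound below \eqref{eq:old}, even for real roots. We determine the exact order of the real problem in this case, and we tie the complex problem to integer multiplication.

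\subsubsection*{Contribution}
Write $p(x)=\sum_{k=0}^d c_kw_kx^k$ with $d\ge2$. The weights are $w_k=1$ in the \emph{hyperbolic} case and $w_k=\sqrt{\binom dk}$ in the \emph{elliptic} case. The input is the vector $c$, scaled so that $1/d\le\|c\|_\infty\le1$. The region $\Omega$ is either $I=[0,1]$, in which case $c$ is real, or the closed unit disk $U$. The substitutions $x\mapsto-x$ and $x\mapsto1/x$ give access to the other roots.

\begin{definition}[\cite{M1}]
With $f(t)=\cos^d(t)\,p(\tan t)$, the hyperbolic and elliptic condition numbers on $I$ are
\[
\kappa_h=\frac{\|c\|_1}{\min_{x\in I}\max(|p(x)|,|p'(x)|/d)},\qquad
\kappa_e=\frac{\|c\|_2}{\min_{0\le t\le\pi/4}\max(|f(t)|,|f'(t)|/\sqrt d)}.
\]
On $U$, take their maxima over the polynomials $p(e^{i\theta}x)$. We write $\kappa$ for the number that matches the weights and the region, and assume that it is finite.
\end{definition}

A \emph{$b$-solution} is a list of approximate zeros in the sense of Smale, real if $\Omega=I$, each within $2^{-b}$ of its associated root. The associated roots must be distinct, include every root in $\Omega$, and lie within $2^{-b}$ of $\Omega$. This last tolerance is needed because bit-streams cannot decide whether a root is on the boundary.

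Costs are counted on a multitape Turing machine, and obtaining all the $c_k$ to $n$ bits costs $O(dn)$. Let $\M(n)$ bound the cost of multiplying $n$-bit integers. We assume that $\M(n)/n$ is nondecreasing, that $\M(2n)=O(\M(n))$, and that $\M(n)=O(n\log n)$, as we may by \cite{HH}.

\begin{theorem}\label{thm:main}
Let $b\ge1$ and $L=b+\log(d\kappa)$. For both weights, a $b$-solution can be computed deterministically, without knowing $\kappa$, with the following numbers of bit operations.
\begin{enumerate}
\item On $I$, $O(dL\polylog L)$ for every $L$. If $L\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then
\[
O\Bigl(dL\log\frac{2L}{\log d}\Bigr).
\]
\item On $U$, $O(L\,\M(d)+dL\polylog L)$ for every $L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all large $d$.
\begin{enumerate}
\item Let $\kappa_0\ge d^C$. For either weight, consider an algorithm that counts the roots in $I$ of every input with $\kappa\le\kappa_0$. On some such input it reads $\Omega(d\log\kappa_0)$ bits in expectation, even if it is randomized, errs with probability $1/3$, and has random access to the bits. The same holds for computing a $b$-solution with $b\ge C\log d$.
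\item Let $b\ge C\log d$. Multiplying $db$-bit integers reduces, with $O(db\polylog b)$ further bit operations, to $O(1)$ computations of a $b$-solution on $U$ listed in cyclic order of argument. The instances have $O(b)$-bit coefficients and $\kappa_h\le13$, and on them the bound of Theorem~\ref{thm:main}(2) includes this ordering.
\end{enumerate}
\end{theorem}

Table~\ref{tab} shows the case $L=O(\log d)$. There, the ordered hyperbolic problem on $U$ is equivalent to multiplying integers of $d\log d$ bits, up to a constant factor and an additive $O(d\log d\polylog\log d)$. A recent preprint \cite{OAI} gives $\M(n)=O(n\log^{1-\delta}n)$ with $\delta=2^{-182}$. With it, our complex bound becomes $O(d\log^{2-\delta}d)$. None of our proofs depends on that preprint.

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
 & Roots in $I$ & Roots in $U$\\ \hline
Moroz \cite{M1} & $O(d\log^2d\polylog\log d)$ & $O(d\log^2d\polylog\log d)$\\
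Later work \cite{M2,IM} & $d\log^{O(1)}d$ & $d\log^{O(1)}d$\\
Theorem~\ref{thm:main} & $O(d\log d)$ & $O(\M(d)\log d+d\log d\polylog\log d)$\\ \hline
\end{tabular}
\caption{Bit complexity for $\kappa=d^{O(1)}$ and $b=O(\log d)$.}
\label{tab}
\end{table}

\begin{corollary}\label{cor}
Let $\Omega=I$ and $b=O(\log d)$. For both weights, and up to the scaling of $c$:
\begin{enumerate}
\item if the $c_k$ are integers of at most $\tau$ bits and $\kappa=d^{O(1)}$, the cost is $O(d\tau)$;
\item if the $c_k$ are independent standard Gaussian variables, the expected cost is $O(d\log d)$.
\end{enumerate}
\end{corollary}

Algorithm~\ref{alg} keeps the scheme of \cite{M1}: approximate $p$ piecewise, then solve each piece. On $U$, the pieces are computed essentially as in \cite{M2,IM}, by grouping exponents into residue classes and applying Fourier transforms. There our contribution is to confine the logarithmic overhead in $d$ to integer multiplication.

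The main new step concerns $I$. We cut $c$ into long blocks and replace each block by its remainder modulo $(X-1)^r$, with $r=O(L/\log d)$. For $L=O(\log d)$ this takes linear time. It yields a polynomial with $d^{1-\Omega(1)}$ terms that is close to $p$ near $I$, so the remaining work is sublinear. Summarizing many terms by a few moments is the principle behind the fast Laplace and Gauss transforms \cite{Rok,GS}. Here the moments are computed in exact integer arithmetic, and a single reduction serves both weights and all the pieces.

\begin{algorithm}
\caption{Certified root-finding}\label{alg}
\begin{algorithmic}
\State $m\gets\max(4,\lceil\log d\rceil,\lceil b\rceil)$
\Loop
\State \emph{A. Initialization.} Set $n=Am$ and build the charts of Section~\ref{sec:charts}.
\State \emph{B. Models.} Compute a model of each chart (Section~\ref{sec:complex} or~\ref{sec:real}).
\State \emph{C. Local root-finding.} Apply Lemma~\ref{lem:local} to each model.
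\State \emph{D. Output.} If no call failed, map the points back, remove duplicates and \Return them.
\State $m\gets2m$
\EndLoop
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:prelim} gives the local solver, and Section~\ref{sec:charts} proves that Algorithm~\ref{alg} is correct. Sections~\ref{sec:complex} and~\ref{sec:real} bound its cost. Section~\ref{sec:lower} treats random inputs and lower bounds, and Section~\ref{sec:open} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and standard tools}

We write $\log$ for the logarithm in base $2$, and $D(z,\rho)$ for a closed disk. Computing ``to precision $2^{-O(m)}$'' means that the constant can be prescribed. We use the following results.

\begin{description}
\item[Arithmetic.] Field operations and elementary functions to $n$ bits cost $O(n\polylog n)$ \cite{BZ}. The first $n$ Bernoulli numbers cost $O(n^2\polylog n)$ \cite{BH}. Polynomials are multiplied by Kronecker substitution.
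\item[Fourier transform.] For $n\ge\log K$, a transform of length $K$ with entries bounded by $2^n$ is computed with error $2^{-n}$ in $O(\M(Kn)+Kn\polylog n)$ bit operations \cite{Sch}.
\item[Transposition.] An $r\times s$ array of $n$-bit entries is transposed in $O(rsn\log(2\min(r,s)))$ bit operations \cite[Lemma~18]{BGS}.
\item[Factorization.] Let $g$ have degree $\Delta$, leading coefficient $g_\Delta$ and all its roots in $U$, and let $n\ge\Delta\log\Delta$. Points $\xi_j$ with $\|g-g_\Delta\prod_j(y-\xi_j)\|_1\le2^{-n}\|g\|_1$ are found in $O(\Delta n\polylog n)$ bit operations \cite[Theorem~2.1.1]{Pan}.
\item[Evaluation.] For $n\ge\Delta$, a polynomial of degree $\Delta$ with coefficients bounded by $2^n$ is evaluated at $O(\Delta)$ points of $U$ with error $2^{-n}$ in $O(\Delta n\polylog n)$ bit operations \cite{KS}.
\item[Smale's criterion.] Let $\beta=|p(z)/p'(z)|$ and $\gamma=\max_{j\ge2}|p^{(j)}(z)/(j!\,p'(z))|^{1/(j-1)}$. If $\beta\gamma$ is below an absolute constant, then $z$ is an approximate zero, and its associated root lies in $D(z,2\beta)$ \cite[Chapter~8]{BCSS}.
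\end{description}

\subsection{A common form for the condition numbers}

Define
\[
W(x)=\max_k w_k|x|^k,\qquad \eta=\min_{x\in\Omega}\frac{\max(|p(x)|,|p'(x)|)}{W(x)}.
\]

\begin{lemma}\label{lem:W}
For all $x\in\mathbb C$ and $j\ge0$, we have $|p^{(j)}(x)|/j!\le(d+1)d^{2j}W(x)\|c\|_\infty$. If $|x'-x|\le1/(2d^2)$, then $W(x')\le2W(x)$. Finally, $d^{-O(1)}\le\kappa\eta/\|c\|_\infty\le d^{O(1)}$.
\end{lemma}
\begin{proof}
Since $w_k/w_{k-1}\le\sqrt d$, we have $\binom kjw_k|x|^{k-j}\le d^{2j}W(x)$. Summing over $k$ gives the first claim, and the binomial formula gives the second.

The last claim is immediate for hyperbolic weights, where $W=1$ on $U$. For elliptic weights, put $x=\tan t\in I$ and $N=(1+x^2)^{d/2}$. Then $W\le N\le\sqrt{d+1}\,W$, and
\[
f=p/N,\qquad f'=\bigl((1+x^2)p'-dxp\bigr)/N.
\]
This linear map from $(p,p')/N$ to $(f,f')$ and its inverse both have norm $O(d)$. On $U$, apply this to each rotation of $p$.
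\end{proof}

\subsection{Roots of an approximated function}

Let $S$ be one of the convex sets $I$, $U$, $[-\frac12,\frac12]$ and $[-\frac12,\frac12]+i[-\frac12,\frac12]$. The next lemma certifies that no zero in $S$ is missed, with no assumption on the zeros outside $S$.

\begin{lemma}\label{lem:local}
Let $n\ge10$ and $1\le\Delta\le n$. Let $F$ be analytic with $|F|\le1$ on $D(0,2)$. Suppose we are given a polynomial $g$ of degree at most $\Delta$, with $O(n)$-bit coefficients, such that $|F-g|\le2^{-8n}$ on $D(0,2)$. In $O(\Delta n\polylog n)$ bit operations, we can either report failure or return at most $2\Delta$ points of $S$ such that:
\begin{enumerate}
\item each returned point satisfies $|F|\le2^{-3n}$ and $|F'|\ge2^{-n}$;
\item each zero of $F$ in $S$ is within $2^{-2n}$ of a returned point.
\end{enumerate}
There is no failure if $\max(|F|,|F'|)\ge2^{2-n}$ on $S$.
\end{lemma}
\begin{proof}
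Put $\epsilon=2^{-8n}$. As in \cite{M2}, we bound the roots by adding a small leading term: let $g_1=g+2^{-10n}y^{2\Delta}$. The coefficients of $g$ are at most $2$ in modulus, so the roots of $g_1$ have modulus at most $\rho_0=2^{\lceil10n/\Delta\rceil+3}$, and $\rho_0^{2\Delta}=2^{O(n)}$. Factor $g_1(\rho_0y)$ with $O(n\log n)$ bits. This gives
\[
h=2^{-10n}\prod_{j=1}^{2\Delta}(y-\xi_j)
\]
with $|F-h|\le3\epsilon$ on $D(0,2)$. Cauchy's estimate then gives $|F'-h'|\le3\epsilon$ on $U$.

Let $y_j$ be the point of $S$ nearest to $\xi_j$, and compute a dyadic point $\tilde y_j\in S$ within $\epsilon$ of it. Evaluate $g$ and $g'$ at the $\tilde y_j$. Since $|F'|\le1$ and $|F''|\le2$ on $U$, we obtain numbers $\alpha_j,\beta_j$ within $4\epsilon$ of $|F|,|F'|$, both at $y_j$ and at $\tilde y_j$. Discard $j$ if $\alpha_j>2^{-4n}$. Otherwise, return $\tilde y_j$ if $\beta_j\ge2^{1-n}$, and fail if not. Claim (1), the claim on failure and the cost follow directly.

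For (2), let $\zeta\in S$ be a zero of $F$. Choose $j$ to minimize $\rho=|y_j-\zeta|$. By convexity of $S$, we have $\rho\le|y_i-\zeta|\le|\xi_i-\zeta|$ for every $i$. Hence $|y-\xi_i|\le3|\zeta-\xi_i|$ for $y\in D(\zeta,2\rho)$, and on that disk
\[
|h(y)|\le9^\Delta|h(\zeta)|\le3\cdot9^n\epsilon\le2^{-4n-2}.
\]
So $j$ is not discarded. If there is no failure, $\tilde y_j$ is returned and $|h'(y_j)|\ge2^{-n}$. Cauchy's estimate on $D(y_j,\rho)$ gives $\rho\le2^{-3n-2}$.
\end{proof}

\section{Piecewise approximation}\label{sec:charts}

Fix a round of Algorithm~\ref{alg}. Since $m\ge\log d$, we have $d^{O(1)}\le2^{O(m)}$. The constants implied in this section do not depend on the integer $A=n/m$, which is chosen in Proposition~\ref{prop:correct}.

A \emph{chart} consists of a set $S$ as above, a map $x(y)$ with $x(S)\subset\Omega$, and a nonvanishing analytic function $G(y)$. Its \emph{local function} is
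\[
F(y)=p(x(y))/G(y).
\]
Let $C_0$ be a constant fixed below. If $m>d$, we use only the \emph{direct chart}: $S=\Omega$, $x=y$, $G=2^{C_0m}$.

Now let $m\le d$, and put $T=\lceil\log d\rceil$ and $K_0=2^{14}$. The \emph{central chart} is $S=\Omega$, $x=e^{-2\pi T}y$, $G=2^{C_0m}$. To cover the rest of $\Omega$, we cut $[-T,0]$ into intervals called \emph{columns}. A column has a midpoint $\sigma$, a length $1/K$ and an index $\nu\in\{0,\dots,d\}$. Its charts, called \emph{cells}, are
\[
x(y)=\exp\Bigl(2\pi\Bigl(\sigma+\frac{il+y}{K}\Bigr)\Bigr),\qquad G=2^{C_0m}w_\nu x^\nu .
\]
On $U$, we take $0\le l<K$ and $S$ is the square. On $I$, we take only $l=0$ and $S=[-\frac12,\frac12]$. In both cases the sets $x(S)$ cover $\Omega$. With $q_k=(w_k/w_\nu)e^{2\pi\sigma(k-\nu)}$, the local function of a cell is
\begin{equation}\label{eq:F}
F(y)=2^{-C_0m}\sum_k c_kq_k\,e^{2\pi(k-\nu)(il+y)/K}.
\end{equation}
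We choose the columns so that, for an absolute integer $C_1\ge0$,
\begin{equation}\label{eq:decay}
q_k\le2^{C_1m}\exp\bigl(-2^{13}|k-\nu|/K\bigr)\qquad(0\le k\le d),
\end{equation}
and we set $C_0=C_1+2$.

\subsection{Hyperbolic case}

Let $J=\lceil\log(d/m)\rceil$ and $\nu=0$. Take $K=K_0$ on $[-T,-1]$. Take $K=2^jK_0$ on $[-2^{1-j},-2^{-j}]$ for $1\le j\le J$, and $K=2^JK_0$ on $[-2^{-J},0]$.

Here $q_k=e^{-2\pi|\sigma|k}$. Outside the last interval we have $K|\sigma|\ge K_0$, and on the last interval we have $2^{13}k/K\le m$. Either inequality gives \eqref{eq:decay}.

\subsection{Elliptic case}

Let $J=\lceil\frac12\log(d/m)\rceil$. For $0\le j<T$, take $K=2^{\max(J-j,0)}K_0$ on $[-j-1,-j]$. With $\xi=e^{2\pi\sigma}$, this ensures $K\ge K_0\xi\sqrt{d/m}$. The binomial law $\mu_k=\binom dk\xi^{2k}/(1+\xi^2)^d$ has mean $\bar k\le d\xi^2$. Let $\nu$ be any index with $|\nu-\bar k|\le1$.

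For $0\le t\le1$, Chernoff's bound gives $\mu_k\le\exp(\bar kt^2-t|k-\bar k|)$. For $t=K_0/K$ we have $\bar kt^2\le m$, so
\[
\mu_k\le\exp\bigl(m+1-2^{14}|k-\nu|/K\bigr).
\]
A mode of $\mu$ has mass at least $1/(d+1)$ and lies within $2$ of $\nu$. Consecutive masses have their ratio in $[\xi^2/d,d]$, and $\xi\ge d^{-O(1)}$. Hence $\mu_\nu\ge d^{-O(1)}$. Since $q_k^2=\mu_k/\mu_\nu$, we obtain \eqref{eq:decay}.

\subsection{Approximation properties}

For both weights, the first column has $K=K_0$, and neighbouring columns have values of $K$ within a factor $2$. Summing geometric series gives
\begin{equation}\label{eq:count}
K=O(d/m),\qquad \#\{\text{columns}\}=O\bigl(\sqrt{d/m}+\log d\bigr),\qquad \sum_{\text{columns}}K=O(d/m+\log d).
\end{equation}

\begin{lemma}\label{lem:chart}
For any vector $c$, the following holds.
\begin{enumerate}
\item We have $|F|\le\|c\|_\infty$ on $D(0,2^{10})$, or on $D(0,2)$ for the direct chart.
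\item On $S$, the numbers $|G|/W(x)$ and $|x'|$ lie between $2^{-O(m)}$ and $2^{O(m)}$, and $|G'/G|\le d$.
\item For a cell and $|y|\le1$, we have $W(x)\le|G|$. For any $C>0$, the terms of \eqref{eq:F} with $|k-\nu|>CmK$ contribute at most $e^{-Cm}\|c\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cell, (1) and the tail bound in (3) follow from \eqref{eq:F} and \eqref{eq:decay}, because $2\pi\cdot2^{10}<2^{13}$ and $d+1\le2^{2m}$. For $|y|\le1$, the same inequality gives $1\le W(x)/(w_\nu|x|^\nu)\le2^{C_1m}$. Also $x'=2\pi x/K$ and $G'/G=2\pi\nu/K$. This proves the rest of (2) and (3).

For the central chart, $d\ge4$ and $w_k(2^{10}e^{-2\pi T})^k\le(2^{10}d^{-8.5})^k\le1$. For the direct chart, $\sum_kw_k2^k\le3^d\le2^{2m}$. These bounds give (1) and (2) for those two charts.
\end{proof}

A \emph{model} of a chart is a polynomial $g$ whose coefficients are within $2^{-10n}$ of the Taylor coefficients of $F$ up to order $\Delta$. We take $\Delta=d$ for the direct chart and $\Delta=n$ otherwise. By Lemma~\ref{lem:chart}(1) and Cauchy's estimate, $|F-g|\le3\cdot2^{-9n}$ on $D(0,2)$. So Lemma~\ref{lem:local} applies.

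\begin{proposition}\label{prop:correct}
Let $A$ be a large enough absolute constant. A round that does not fail returns a $b$-solution, and a round does not fail if $\eta\ge2^{-m}$. Steps C and D cost $O(\Delta m\polylog m)$ per chart.
\end{proposition}
\begin{proof}
We use $p=GF$ and $p'x'=G'F+GF'$, together with Lemma~\ref{lem:chart}(2). If $\eta\ge2^{-m}$, then $\max(|F|,|F'|)\ge2^{-O(m)}\ge2^{2-n}$ on every $S$, so no call fails.

\emph{Certification.} Let $y$ be a returned point, and let the \emph{candidate} $z$ approximate $x(y)$ within $2^{-4n}$. We take $z$ real if $\Omega=I$. By Lemmas~\ref{lem:local}(1) and~\ref{lem:W},
\[
|p(z)|\le2^{-3n+O(m)}W(z),\qquad |p'(z)|\ge2^{-n-O(m)}W(z).
\]
Hence $\beta\le2^{-2n+O(m)}$ and $\gamma\le2^{n+O(m)}$. For large $A$, Smale's criterion shows that $z$ is an approximate zero whose root is within $2^{-7n/4}$ of $z$. That root is real if $\Omega=I$.

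On $D(z,2^{-5n/4})$ we have $|p'(x)/p'(z)-1|\le\sum_{j\ge2}j6^{1-j}<1$. So $p$ is injective on this disk and has no other root there. By Lemma~\ref{lem:local}(2), every root in $\Omega$ is within $2^{-2n+O(m)}$ of a candidate, and is therefore associated to it.

\emph{Duplicates.} Two candidates are at distance at most $2^{1-7n/4}$ if they have the same root, and at least $2^{-5n/4-1}$ otherwise. Given $O(\Delta)$ candidates, sort them by real part and cut the list at gaps larger than $2^{-3n/2}$. Treat each part in the same way by imaginary part. The resulting groups have diameter $O(n2^{-3n/2})$, so they are exactly the classes of duplicates.

Disjoint sets $x(S)$ are at distance at least $d^{-O(1)}$. Thus duplicates come from one chart or from two touching charts. Each chart touches $O(1)$ others, which we reach by scanning consecutive columns together. We keep a candidate only if no duplicate precedes it. This is within the stated cost.
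\end{proof}

By Lemma~\ref{lem:W}, $\log(1/\eta)=O(L)$, so the algorithm stops with $m=O(L)$. All our bounds for one round grow at least linearly in $m$. The total cost is therefore of the order of the bound for the last round.

\section{Complex case}\label{sec:complex}

The models of the direct and central charts are read off from the $c_kw_k$, at cost $O(dm\polylog m)$ and $O(m^2\polylog m)$ respectively. It remains to treat the cells.

By Lemma~\ref{lem:chart}, we may truncate $c$ to $11n$ bits. We may also restrict \eqref{eq:F} to a \emph{window} $|k-\nu|\le CmK$, for a large constant $C$. Each of these changes moves $F$ on $U$, and hence each of its Taylor coefficients, by at most $2^{-11n}$.

\subsection{Weights and exponential sums}

\begin{lemma}\label{lem:weights}
In a given column, $N$ consecutive numbers $q_k$ can be computed to precision $2^{-O(m)}$ in $O((N+m)m\polylog m)$ bit operations.
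\end{lemma}
\begin{proof}
As $q_k\le2^{O(m)}$, it suffices to compute $\ln q_k$ to precision $2^{-O(m)}$. Each increment $\ln q_{k+1}-\ln q_k$ costs $O(m\polylog m)$. The first value needs the logarithms of $O(1)$ factorials. For $k\ge2j$, Stirling's series for $\ln k!$ with $j$ terms has error $O((2\pi)^{-2j})$, and we take $j=O(m)$. For $k<2j$ we compute $k!$ exactly.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $N=O(m)$ and $|u_j|\le2^{O(m)}$. Let $\alpha,\beta$ be rationals of $O(m)$ bits with $|\alpha|=O(m)$ and $|\beta|\le1$. The Taylor coefficients of $\sum_{j<N}u_je^{2\pi(\alpha+\beta j)y}$ up to order $n$ can be computed to precision $2^{-O(m)}$ in $O(m^2\polylog m)$ bit operations.
\end{lemma}
\begin{proof}
Each exponential is bounded by $2^{O(m)}$ on $U$, so we may round the $u_j$ to $O(m)$ bits. The sums $s_i=\sum_ju_jj^i$ are the coefficients of the series $\sum_ju_j/(1-jY)$. Add these fractions along a binary tree and divide modulo $Y^{n+1}$. After scaling, this is an exact computation with integers of $O(m\log m)$ bits. The required series is $e^{2\pi\alpha y}\sum_is_i(2\pi\beta y)^i/i!$. This is one more product, for which $O(m\log m)$ bits suffice.
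\end{proof}

\subsection{Complexity of the models}

\begin{proposition}\label{prop:complex}
A round costs $O(m\,\M(d)+dm\polylog m)$ bit operations, on $U$ or on $I$.
\end{proposition}
\begin{proof}
We may assume $m\le d$. Fix a column. For $0\le t<K$, let $E_t(y)$ be the sum of the terms of \eqref{eq:F}, taken at $l=0$, whose index $k$ lies in the window and satisfies $k-\nu\equiv t\pmod K$. The truncated local function of cell $l$ is
\[
\sum_{t<K}e^{2\pi itl/K}E_t(y).
\]
Each $E_t$ has $O(m)$ terms. By Lemmas~\ref{lem:weights} and~\ref{lem:sums}, we expand all of them in $O(Km^2\polylog m)$ bit operations. Then $n+1$ Fourier transforms of length $K$, with $O(m)$ bits, give all the models of the column.

The data are rearranged by three transpositions of arrays with one side $O(m)$, which cost $O(Km^2\log m)$. The centres $\nu$ of the windows increase from column to column, up to an error $2$. So all the windows are fetched in time linear in their total size plus $dm$.

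For $4\le m\le d$ we have $m\log d=O(d\log m)$ and $m\log^2d=O(d\log^2m)$. By \eqref{eq:count}, the terms $Km^2\polylog m$ therefore add up to $O(dm\polylog m)$. This also covers Steps C and D. Since $Km=O(d)$, the integer multiplications in the transforms cost
\[
\sum_{\text{columns}}O\bigl(m\,\M(Km)\bigr)=O\Bigl(\frac{\M(d)}{d}\,(dm+m^2\log d)\Bigr)=O\bigl(m\,\M(d)+dm\log^2m\bigr).\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm:main}(2).

\section{Real case}\label{sec:real}

In this section, $\Omega=I$ and $m\le d^{1-\varepsilon}$ for a fixed rational $\varepsilon\in(0,1)$. Constants may depend on $\varepsilon$, and $d$ is assumed large in terms of $\varepsilon$. For a constant $C_2$ chosen in Lemma~\ref{lem:sparse}, put
\[
\Lambda=\lfloor d^{\varepsilon/10}\rfloor,\qquad R=m\Lambda^2,\qquad H=m\Lambda^4,\qquad r=\lceil C_2m/\log d\rceil\le m .
\]
Let $B\in(m\Lambda/2,m\Lambda]$ be $r$ times a power of two. Cut the integers of $[2H,d-2H]$ into \emph{blocks} of $B$ consecutive indices, with fewer than $B$ left over.

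We define a vector $c^*$ from the truncated vector $c$. Outside the blocks, $c^*_k=c_k$; there are $O(H)$ such indices. On the block starting at $k_0$, let
\begin{equation}\label{eq:rem}
\sum_{k<B}c^*_{k_0+k}X^k=\Bigl(\sum_{k<B}c_{k_0+k}X^k\Bigr)\bmod(X-1)^r .
\end{equation}
Only the first $r$ entries of each block of $c^*$ can be nonzero, and we store only those.

\subsection{Complexity of the compression}

\begin{lemma}\label{lem:compress}
If the $c_k$ are fixed-point numbers of $\tau$ bits, then $c^*$ can be computed exactly in $O(d(\tau+r)\log(2r))$ bit operations. Moreover $\|c^*\|_\infty\le2^{O(m)}$.
\end{lemma}
\begin{proof}
Let $P=\sum_{k\le N}a_kX^k$ with $N=r2^i$. Its remainder modulo $(X-1)^r$ is
\[
\sum_{j<r}\Bigl(\sum_ka_k\binom kj\Bigr)(X-1)^j .
\]
Since $\sum_{j\le r}\binom Nj\le(e2^i)^r$, the coefficients of this remainder are at most $2^{O(s)}\max_k|a_k|$ in modulus, where $s=r(i+1)$. For a whole block, $s=O(r\log d)=O(m)$. This proves the bound on $c^*$.

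Scale the $c_k$ to integers. Start from groups of $r$ coefficients and merge them in pairs, with one sweep per level. At level $i$, two remainders $P_0,P_1$ are merged into
\[
(P_0+Q_iP_1)\bmod(X-1)^r,\qquad Q_i=X^{r2^i}\bmod(X-1)^r .
\]
The polynomial $Q_i$ is obtained once per level by squaring. The division takes two more products, by $(1-X)^{-r}\bmod X^r$ and by $(X-1)^r$. So a merge consists of three products in degree $O(r)$. In each of them, one factor has $O(s)$-bit coefficients and the other has $(\tau+O(s))$-bit coefficients.

Cut the long coefficients into $O(1+\tau/s)$ slices of $s$ bits. Each slice needs one multiplication of $O(rs)$-bit integers. Grouping the data by slice, and back, is a transposition of an array with $O(r)$ rows. A merge therefore costs $O(r(\tau+s)\log(2rs))$. Level $i$ has at most $d/(r2^{i+1})$ merges, so the total is
\[
O\Bigl(d\sum_{i\ge0}2^{-i}\bigl(\tau+r(i+1)\bigr)\bigl(\log(2r)+i\bigr)\Bigr)=O\bigl(d(\tau+r)\log(2r)\bigr).\qedhere
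\]
\end{proof}

\subsection{Approximation properties}

The compression is accurate because $w_kx^k$, viewed as a function of $k$, is analytic and of moderate size on disks much larger than a block.

\begin{lemma}\label{lem:sparse}
Let $C_2$ be large enough. Consider a cell with $l=0$ and $K\ge\Lambda^2$, and let $F^*$ be its local function for the vector $c^*$. Then $|F-F^*|\le2^{-11n}$ on $U$.
\end{lemma}
\begin{proof}
We extend the weights to the strip $H\le\operatorname{Re}z\le d-H$ by $w(z)=e^{\psi(z)}$. In the hyperbolic case $\psi=0$. In the elliptic case,
\[
\psi(z)=\tfrac12\bigl(\ln d!-\ln\Gamma(z+1)-\ln\Gamma(d-z+1)\bigr),\qquad
\psi''(z)=-\frac12\sum_{j\ge1}\Bigl(\frac1{(z+j)^2}+\frac1{(d-z+j)^2}\Bigr).
\]
In both cases $|\psi''|\le1/H$ on the strip, and $\psi$ is real on the real axis.

Fix $y\in U$. Put $s=\sigma+y/K$, $x=e^{2\pi s}$ and $\phi(z)=w(z)e^{2\pi sz}$, so that $p(x)=\sum_kc_kw_kx^k$ has $w_kx^k=\phi(k)$ on the blocks. For $z=u+iv$ in the strip with $|v|\le R$, we have three bounds.
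\begin{itemize}
\item $|e^{2\pi sz}|\le e^{2\pi m}|x|^u$, because $|v\operatorname{Im}s|\le R/K\le m$.
\item $|w(z)|\le e^{v^2/(2H)}w(u)\le e^{m/2}w(u)$, by Taylor's formula, because $\psi'(u)$ is real.
\item $w(u)|x|^u\le e^{1/(8H)}W(x)$, by comparing $\psi(u)+u\ln|x|$ with its linear interpolant between consecutive integers.
\end{itemize}
Thus $|\phi(z)|\le e^{7m}W(x)$. Since $R\le H$, Cauchy's estimate gives
\[
|\phi^{(r)}(u)|/r!\le e^{7m}R^{-r}W(x)\qquad(2H\le u\le d-2H).
\]

Fix a block, and let $Q$ be the polynomial of degree less than $r$ that interpolates $\phi$ at its first $r$ indices. The interpolation error formula gives, for every $k$ in the block,
\[
|\phi(k)-Q(k)|\le e^{7m}(B/R)^rW(x)\le e^{7m}\Lambda^{-r}W(x).
\]
By \eqref{eq:rem}, the vectors $c$ and $c^*$ have the same moments of order less than $r$ on the block. Summing over the block, we get
\[
\sum c^*_k\phi(k)=\sum c^*_kQ(k)=\sum c_kQ(k).
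\]
Now add up the blocks and use $W(x)\le|G|$. This gives $|F-F^*|\le(d+1)e^{7m}\Lambda^{-r}$. Finally $\Lambda^r\ge2^{C_2\varepsilon m/20}$, which suffices for large $C_2$.
\end{proof}

\subsection{Complexity of the models}

\begin{proposition}\label{prop:real}
If the truncated $c_k$ have $\tau$ bits, a round costs $O(d(\tau+r)\log(2r))$ bit operations.
\end{proposition}
\begin{proof}
Compute $c^*$. In columns with $K\ge\Lambda^2$ we use $c^*$, and in the others we use $c$. Since $\|c^*\|_\infty\le2^{O(m)}$, Lemma~\ref{lem:chart}(3) still lets us restrict \eqref{eq:F} to a window of $O(mK)$ indices. Cover the stored entries of the window by \emph{runs} of at most $m$ consecutive indices. By Lemmas~\ref{lem:weights} and~\ref{lem:sums}, with $\beta=1/K$, the contribution of one run to the model costs $O(m^2\polylog m)$.

We count the runs. A column with $K<\Lambda^2$ has $O(K)$ runs, and $K\le\Lambda^4/K$. The lengths $1/K$ add up to $T$, so these columns have $O(\Lambda^4\log d)$ runs in all.

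Any other column has $O(H/m)=O(\Lambda^4)$ runs outside the blocks. It also has one run for each of the $O(1+K/\Lambda)$ blocks that its window meets. By \eqref{eq:count}, the total number of runs is
\[
O\Bigl(\Lambda^4\bigl(\sqrt{d/m}+\log d\bigr)+\frac{d/m+\log d}{\Lambda}\Bigr)=O\Bigl(\frac d{m\Lambda}\Bigr),
\]
because $d/m\ge\Lambda^{10}$ and $\log d=O(\Lambda)$. The number of charts satisfies the same bound.

Hence the runs and Steps C and D cost $O(dm\polylog(d)/\Lambda)=O(dr)$. As in Proposition~\ref{prop:complex}, fetching the windows adds only $O(1)$ passes over $c$ and $c^*$. Lemma~\ref{lem:compress} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and Corollary~\ref{cor}(1)]
We have $\tau=O(m)$ and $r=O(m/\log d)$. So Proposition~\ref{prop:real} gives $O(dm\log(2m/\log d))$ per round. If $L\le d^{1-\varepsilon}$ and $d$ is large, every round has $m\le d^{1-\varepsilon/2}$, and the second bound follows.

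For general $L$, use Proposition~\ref{prop:real} when $m\le\sqrt d$ and $d$ is large. Otherwise use Proposition~\ref{prop:complex}, where now $m\,\M(d)=O(dm\log m)$.

Under the assumptions of Corollary~\ref{cor}(1), there are $O(1)$ rounds, each with $r=O(1)$. Each costs $O(d\tau)$.
\end{proof}

\section{Random polynomials and lower bounds}\label{sec:lower}

\subsection{Bound on the condition number}

The following grid argument is standard; compare \cite{CKMW,ETT}.

\begin{lemma}\label{lem:random}
Let $\Omega=I$, and let the $c_k$ be independent real random variables with densities at most $\rho\ge1$. Then for all $u>0$,
\[
\Pr(\|c\|_\infty\le1\text{ and }\kappa>u)\le d^{O(1)}\rho^2/u .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:W}, the event implies $\eta<t$ for some $t=d^{O(1)}/u$. We may assume $t\le1/(2d^2)$, since otherwise the claim is trivial. By the same lemma, some point $x$ of a fixed grid of $O(1/t)$ points of $I$ then satisfies
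\[
\max(|p(x)|,|p'(x)|)\le d^{O(1)}t\,W(x).
\]
For a fixed $x$, choose $k<d$ with $W(x)=w_kx^k$. This is possible because $w_dx^d\le w_0$. Condition on all coefficients except $c_k$ and $c_{k+1}$. The affine map $(c_k,c_{k+1})\mapsto(p(x),p'(x))$ has determinant $w_kw_{k+1}x^{2k}\ge W(x)^2/\sqrt d$. So the inequality above has probability at most $d^{O(1)}\rho^2t^2$. Summing over the grid gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}(2)]
The number $\kappa$ is invariant under scaling. For $u\ge1$, apply Lemma~\ref{lem:random} to $c/u^{1/3}$, and use $\Pr(\|c\|_\infty>u^{1/3})\le(d+1)u^{-1/3}$. This gives $\Pr(\kappa>u)\le d^{O(1)}u^{-1/3}$, so $\mathbb E L^2=O(\log^2d)$. Use the second bound of Theorem~\ref{thm:main}(1) when $L\le d^{1/3}$ and the first one otherwise. In both ranges the cost is $O(dL^2/\log d)$.
\end{proof}

\subsection{Real roots}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
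We construct an input on which flipping any one of $\Omega(d\log\kappa_0)$ bits changes the number of roots. Let $\ell=\lfloor\frac1{10}\log\kappa_0\rfloor$. By taking $C$ large, we ensure that $2^{\ell/2}$ exceeds each factor $d^{O(1)}$ below. Put
\[
\delta=2^{-3\ell},\qquad h(u)=u\bigl((u^2-\tfrac14)^2+\delta\bigr),\qquad p_0=d^{-1/2}N(x)\,h(u(x)).
\]
In the hyperbolic case, take $n_0=\lfloor d/5\rfloor$, $N=1$ and $u=2x^{n_0}-1$. In the elliptic case, take $n_0=\lceil\sqrt d\rceil$, $d'=\lfloor d/2\rfloor$, $N=(1+x^2)^{d'}$ and $u=\cos(4n_0\arctan x)$. In both cases $u=\pm1$ at $0$ and at $1$.

\emph{Normalization.} In the elliptic case, $Nh(u)$ is a combination of $O(1)$ polynomials $(1+ix)^{d'+j}(1-ix)^{d'-j}$ with $|j|\le10n_0$, and the coefficients of the combination are bounded. The norm $\|c\|_2$ is the unitarily invariant Bombieri norm. In degree $2d'$, such a polynomial therefore has norm $2^{d'}\binom{2d'}{d'+j}^{-1/2}=O(d^{1/4})$, and its norm in degree $d$ is no larger. So for both weights, $p_0$ has degree at most $d$ and $\|c\|_\infty=O(d^{-1/4})$. Also $|c_0|\ge\frac9{16}d^{-1/2}$. Hence $p_0$ and its small perturbations are normalized inputs.

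\emph{Roots.} For a polynomial $p$, write $\Phi=\sqrt d\,p/N$. On $I$ we have $N\ge W/\sqrt2$ and $|N'/N|\le d$. By Lemma~\ref{lem:W}, changing each $c_k$ by at most $\theta$ changes $\Phi$ and $\Phi'$ by at most $2^{\ell/2}\theta$ on $I$.

The set $E=\{x\in I:|u(x)|\le\frac18\}$ is a union of intervals. On each of them $|(h\circ u)'|\ge\frac1{25}$, and at its two ends $h\circ u$ has opposite signs and modulus at least $\frac1{200}$. Outside $E$ we have $|h\circ u|\ge\delta/8$.

Let $p_1$ be obtained by adding to each $c_k$ of $p_0$ an independent uniform variable in $[-2^{-4\ell},2^{-4\ell}]$. Then $p_1$ has exactly one root in each interval of $E$, and no other root in $I$.

\emph{Sensitive coefficients.} For $\Omega(d)$ indices $k$, there are points $x_\pm\in I$ with $u(x_\pm)=\pm\frac12$ and $\sqrt d\,w_kx_\pm^k/N(x_\pm)=\Omega(1)$. In the hyperbolic case, take any $k\le n_0$.

In the elliptic case, take $d/8\le k\le d/4$. With $x=\tan t$, we have $w_kx^k/N\ge v_k(t)$, where $v_k(t)=w_k\sin^kt\cos^{d-k}t$. This function is maximal at $t_k=\arcsin\sqrt{k/d}$, where $v_k^2\ge1/(d+1)$. Near $t_k$ we have $(\ln v_k)''=O(d)$. As a function of $t$, $u$ has period $O(d^{-1/2})$, so both values $\pm\frac12$ are taken at points where $v_k=\Omega(d^{-1/2})$.

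For such a $k$ and for $\ell\le j<2\ell$, consider $p_1\pm2^{-j}w_kx^k$. Its function $\Phi$ keeps the sign of $u$ at $0$, at $1$ and at the ends of the intervals of $E$. But its sign at $x_\mp$ is reversed, because $|h(u(x_\mp))|=\delta/2$ while the new term contributes $\Omega(2^{-2\ell})$. So this polynomial has more roots in $I$ than $p_1$.

\emph{Conclusion.} We have defined $O(d\ell)$ random polynomials. By Lemma~\ref{lem:random}, each has $\kappa>2^{10\ell}$ with probability at most $d^{O(1)}2^{-2\ell}$. So we can fix $p_1$ such that all of them have $\kappa\le\kappa_0$.

Flipping the digit of weight $2^{-j}$ of $c_k$ turns $p_1$ into one of these polynomials. An algorithm that errs with probability at most $1/3$ on both inputs must read that digit with probability at least $1/3$ on input $p_1$. There are $\Omega(d\ell)$ such digits.

Finally, all these polynomials satisfy $|p|\ge d^{-O(1)}W$ at $0$ and at $1$. By Lemma~\ref{lem:W}, they have no root within $d^{-O(1)}$ of these two points. For $b\ge C\log d$, the length of a $b$-solution is thus the number of roots in $I$.
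\end{proof}

\subsection{Complex roots}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
We first compute the Fourier transform of a vector $(a_k)_{k<d}$ with $|a_k|\le1$. Put $\epsilon=2^{-\lfloor b/2\rfloor}$ and
\[
q(x)=\frac1{4d}\sum_{k<d}a_k2^{k/d}x^k,\qquad p(x)=x^d-\tfrac12-\epsilon q(x).
\]
Round the coefficients of $q$ to $O(b)$ bits; we still have $\|q\|_1\le1$. If $x\in U$ and $|p(x)|\le\frac18$, then $|x|^d\ge\frac14$, and so $|p'(x)|\ge d/8$. Hence $\kappa_h\le8\|c\|_1\le13$.

Let $x_l=2^{-1/d}e^{2\pi il/d}$. By Rouch\'e's theorem, the roots of $p$ are $x_l(1+e_l)$ with $|e_l|\le8\epsilon/d$, and they all lie in $U$. Expanding the equation $p=0$ gives $de_l/2=\epsilon q(x_l)+O(\epsilon^2)$. So an ordered $b$-solution gives all the numbers
\[
4d\,q(x_l)\approx\sum_ka_ke^{2\pi ikl/d}
\]
with error $d^{O(1)}2^{-b/2}$, using $O(db\polylog b)$ further bit operations.

Three such transforms and $d$ scalar products give the cyclic convolution of two vectors of $\lfloor b/8\rfloor$-bit integers, with error $d^{O(1)}2^{-b/4}<\frac12$. After rounding, this multiplies integers of $\lfloor d/2\rfloor\lfloor b/8\rfloor$ bits. A constant number of these products multiplies integers of $db$ bits.

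It remains to order the output of Algorithm~\ref{alg} on these instances. The candidates come from the direct chart or from at most two columns. Sorting within each chart and merging the columns costs $O(dL\polylog L)$.
\end{proof}

\section{Extensions and open questions}\label{sec:open}

\subsection{Flat polynomials}

The polynomials $\sum_kc_kX^k/\sqrt{k!}$ are proposed as a third family in \cite{M1}. Their condition number is defined from the function $e^{-X^2/2}\sum_kc_kX^k/\sqrt{k!}$ and its derivative. Restrict both the search and the condition number to $|X|\le\sqrt d$, and put $X=\sqrt d\,x$. The weights become $w_k=\sqrt{d^k/k!}$.

Theorem~\ref{thm:main} then holds with the elliptic columns and the following changes. We still have $w_k/w_{k-1}\le\sqrt d$, and Lemma~\ref{lem:W} holds with $N=e^{dx^2/2}$. In the proof of \eqref{eq:decay}, the Poisson law of mean $d\xi^2$ replaces the binomial law. It has the same Chernoff bound, and its mode is at most $d$ and has mass $\Omega(d^{-1/2})$. For the direct chart, $\sum_kw_k2^k\le e^{d/2}2^{d+1}\le2^{2m}$. In Lemma~\ref{lem:sparse}, the function $\psi(z)=\frac12(z\ln d-\ln\Gamma(z+1))$ again satisfies $|\psi''|\le1/H$.

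\subsection{Remaining gaps}

On $I$, for $d^C\le\kappa\le2^{d^{1-\varepsilon}}$ and $b=O(\log\kappa)$, our upper and lower bounds differ by the factor $\log(2\log\kappa/\log d)$. This factor is constant for $\kappa=d^{O(1)}$. In general it comes only from Lemma~\ref{lem:compress}, and we have not removed it.

On $U$, Theorem~\ref{thm:lower}(2) is a reduction and not an unconditional lower bound. It uses hyperbolic weights, accuracy $b\ge C\log d$ and ordered output. We do not know whether an unordered list of approximate zeros can be computed faster than a product of integers.

\end{document}
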